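\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\theoremstyle{definition}
\declaretheorem[name=Observation,sibling=theorem]{observation}
\declaretheorem[name=Remark,sibling=theorem]{remark}

\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\cpc}{cap}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title{A Converse to the Permanental Schur Inequality\\ for Non-negative Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The permanental Schur inequality of Laddha and Pittu bounds the permanent of a non-negative $n\times n$ matrix $A$ by $\per(B)\per(A/B)$, where $B$ is a pivot block and $A/B$ is its $k\times k$ permanental Schur complement. We ask how much this bound loses at the best pivot. If $\per(A)>0$, we prove that for any choice of pivot rows there are pivot columns for which the loss is at most a factor $k!$. This is the best possible bound in terms of $k$ alone. When $\per(A/B)$ is replaced by the capacity of $A/B$, we find the exact worst case for every $n$ and $k$, which extends the van der Waerden bound. We also prove the sharp inequality $\per(AA^*)\le n!$ for the permanental inverse $A^*$. Finally, on positive matrices of order $n\ge4$, we determine the worst-case loss of the permanent process under the best pivoting up to a factor of $4$.
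\end{abstract}

\section{Introduction}
Schur's formula splits a determinant into the determinant of a pivot block and that of its Schur complement. For the permanent, which is \#P-hard to compute~\cite{Val79}, Laddha and Pittu~\cite{LP25} found a one-sided substitute. Let $B$ be a non-negative matrix with $\per(B)>0$. Its \emph{permanental inverse} $B^*$ has entries $(B^*)_{i,j}=\per(B_{j,i})/\per(B)$, where $B_{j,i}$ omits row $j$ and column $i$. For a non-negative block matrix
\[
A=\begin{bmatrix}B&Y\\ X^\top&W\end{bmatrix},\qquad\text{write}\qquad A/B:=W+X^\top B^*Y .
\]
We call $B$ the \emph{pivot} and $A/B$ its \emph{permanental Schur complement}. After permuting rows and columns, any square submatrix with positive permanent can serve as the pivot. The permanental Schur inequality~\cite[Theorem 1.2]{LP25} states that
\begin{equation}\label{eq:schur}
\per(A)\le\per(B)\cdot\per(A/B).
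\end{equation}

Unlike its determinantal model, the right side depends on the pivot, and a poor pivot can be arbitrarily bad. Replace one entry of the $3\times3$ all-ones matrix by $\varepsilon$ and pivot there. The permanent is $4+2\varepsilon$, while the bound exceeds $2/\varepsilon$. This raises the question studied here.
\begin{quote}
\emph{How much does the permanental Schur inequality lose at the best pivot?}
\end{quote}

In~\cite{LP25} it is shown that nothing is lost when $A/B$ is $1\times1$, and the iterated bound is analyzed under a diagonal dominance condition. We know of no earlier converse for general non-negative matrices. Related work gives multiplicative inequalities for permanents of totally positive matrices~\cite{SS24} and of symmetrizable inverse $M$-matrices~\cite{Sra26}, and for coefficients of Lorentzian matrices and polynomials~\cite{HHSW25,BRS26}. Those results compare products of prescribed minors or coefficients. Here a pivot has to be found first, as in the maximal-volume principle for ordinary Schur complements~\cite{GT01}.

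Our results are as follows. Throughout, $J_n$ denotes the $n\times n$ all-ones matrix.

\paragraph{An Optimal Converse.} The loss at the best pivot is controlled by the order of the complement, however large the pivot is. We may even prescribe the pivot rows.

\begin{restatable}[Converse Schur Inequality]{theorem}{converse}\label{thm:converse}
Let $A\in\RR^{n\times n}_{\ge0}$ have $\per(A)>0$, and let $1\le k\le n$. Any $n-k$ rows of $A$ contain a pivot $B$ of order $n-k$ with
\[
\per(B)\cdot\per(A/B)\le k!\cdot\per(A).
\]
For each $k$, no constant smaller than $k!$ works for all $n$, even if the rows may also be chosen.
\end{restatable}

The pivot is drawn from a stationary distribution of a random walk that exchanges one column at a time. Each exchange is guided by a random term of $\per(A/B)$. Stationarity reduces the theorem to an entropy inequality for random permutations. See Section~\ref{sec:converse}.

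\paragraph{A van der Waerden Bound for Schur Complements.} The \emph{capacity} of a non-negative square matrix $M$ is
\[
\cpc(M)=\inf_{\lambda>0}\frac{\prod_v\sum_u\lambda_um_{u,v}}{\prod_u\lambda_u}.
\]
It is at least $\per(M)$, and it is the value of a convex program. So $\per(B)\cpc(A/B)$ is also an upper bound on $\per(A)$. For this bound the all-ones matrix is the exact worst case.

\begin{restatable}{theorem}{capacitybound}\label{thm:capacity}
Let $A\in\RR^{n\times n}_{\ge0}$ have $\per(A)>0$, let $1\le k\le n$, and put $K_{n,k}=(n-k+1)^k/\binom nk$. Any $n-k$ rows of $A$ contain a pivot $B$ of order $n-k$ with
\[
\per(B)\cdot\cpc(A/B)\le K_{n,k}\cdot\frac{k^k}{k!}\cdot\per(A).
\]
For $A=J_n$, every pivot of order $n-k$ gives equality.
\end{restatable}

The case $k=n$ is the van der Waerden bound $\per(A)\ge\frac{n!}{n^n}\cpc(A)$ of Egorychev and Falikman~\cite{Ego81,Fal81}. Our proof relies on Gurvits's generalization of that bound~\cite{Gur08}.

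\paragraph{How Far the Permanental Inverse Is from an Inverse.} Laddha and Pittu observe that $\per(AA^*)\ge1$. We find the opposite extreme.

\begin{restatable}{theorem}{inversebound}\label{thm:inverse}
Let $A\in\RR^{n\times n}_{\ge0}$ have $\per(A)>0$. Every $k\times k$ principal submatrix of $AA^*$ has spectral radius at most $k$ and permanent at most $k!$. Both bounds are attained by $A=J_n$.
\end{restatable}

As a consequence, the inequality of~\cite{LP25} between minors of $A$ and of $A^*$ also loses at most a factor $k!$, on average over a natural choice of minor (Corollary~\ref{cor:minors}).

\paragraph{The Permanent Process with Pivoting.} The \emph{permanent process} of~\cite{LP25} applies~\eqref{eq:schur} repeatedly with $1\times1$ pivots and returns the product of the pivots. On $J_n$ it returns $2^{\binom n2}$, whichever pivots are used. With a simple pivoting rule, no positive matrix is much worse.

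\begin{restatable}{theorem}{processbound}\label{thm:process}
Let $A$ be an $n\times n$ matrix with positive entries, where $n\ge4$. At each step of the permanent process, pivot at the position of a largest entry of the doubly stochastic scaling of the current matrix. Then the product $\Pi$ of the pivots satisfies
\[
\per(A)\le\Pi\le4\cdot\frac{2^{\binom n2}}{n!}\cdot\per(A).
\]
\end{restatable}

\begin{remark}
These results measure the strength of~\eqref{eq:schur}. They do not improve on deterministic approximation algorithms for the permanent, such as those of~\cite{Ana26,KLM26}.
\end{remark}

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} collects notation and the known results that we use. Section~\ref{sec:converse} proves Theorems~\ref{thm:converse} and~\ref{thm:capacity}, and Section~\ref{sec:inverse} proves Theorem~\ref{thm:inverse}. Section~\ref{sec:process} proves Theorem~\ref{thm:process} and ends with open questions.

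\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
\begin{itemize}
\item \textbf{Submatrices:} $A(S,T)$ keeps the rows in $S$ and the columns in $T$, while $A(-S,-T)$ deletes them. The empty matrix has permanent $1$, and $A/B=A$ if $B$ is empty.
\item \textbf{Sets:} We write $T+w$ for $T\cup\{w\}$ and $T-v$ for $T\setminus\{v\}$.
\item \textbf{Entropy:} $H$ denotes Shannon entropy, with natural logarithms. We write $z_+=\max(z,0)$.
\end{itemize}

\subsection{Capacity}
For a homogeneous polynomial $p$ of degree $k$ in $k$ variables with non-negative coefficients, let $\cpc(p)=\inf_{\lambda>0}p(\lambda)/\prod_u\lambda_u$. The polynomial is \emph{H-stable} if it does not vanish when all variables have positive real part. A product of non-zero linear forms with non-negative coefficients is H-stable.

\begin{theorem}[{Gurvits~\cite[Corollary 2.5 and Fact 4.9]{Gur08}}]\label{thm:gurvits}
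Let $p$ be as above and H-stable. Then the coefficient of $\lambda_1\cdots\lambda_k$ in $p$ is at least $\frac{k!}{k^k}\cpc(p)$. Moreover, $\partial p/\partial\lambda_u$ evaluated at $\lambda_u=0$ is H-stable or identically zero.
\end{theorem}

\subsection{Two Inequalities for Permanents}
\begin{theorem}[Carlen--Lieb--Loss~\cite{CLL06}]\label{thm:cll}
If $M\in\RR^{k\times k}_{\ge0}$ has rows $m_1,\dots,m_k$, then $\per(M)\le k!\,k^{-k/2}\prod_i\|m_i\|_2$.
\end{theorem}

\begin{theorem}[Alexandrov--Fenchel inequality for permanents; see~\cite{Ego81}]\label{thm:af}
Fix $n-2$ rows in $\RR^n_{\ge0}$. Let $\langle y,z\rangle$ be the permanent of the matrix formed by these rows together with $y$ and $z$. Then $\langle y,z\rangle^2\ge\langle y,y\rangle\langle z,z\rangle$ for all $y\in\RR^n_{\ge0}$ and $z\in\RR^n$.
\end{theorem}

\subsection{Entropy}
We use the Gibbs variational principle repeatedly. Let $f\ge0$ be a function on a finite set, and let $Z$ be a random element of its support. Then
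\begin{equation}\label{eq:gibbs}
\log\sum_zf(z)\ge H(Z)+\EE\log f(Z),
\end{equation}
with equality when the law of $Z$ is proportional to $f$.

The next two lemmas are special cases of known results. The first comes from Popoviciu's inequality, as generalized by Vasi\'c and Stankovi\'c~\cite{Pop65,VS76}. The second is the uniform-matroid case of the entropy contraction of Cryan, Guo and Mousa~\cite{CGM21}. Appendix~\ref{sec:omitted} gives direct proofs of both.

\begin{lemma}\label{lem:popoviciu}
Let $k\ge2$, and let $Q_1,\dots,Q_k$ be distributions on a $k$-element set whose average is uniform. Let $h_s$ be the mean of $H\big(\frac1s\sum_{v\in U}Q_v\big)$ over all $s$-element sets $U\subseteq[k]$. Then
\[
\log k-h_s\le\frac{k-s}{k-1}\,(\log k-h_1)\qquad(1\le s\le k).
\]
\end{lemma}

\begin{lemma}\label{lem:slice}
Let $T$ be a random $k$-element subset of $[n]$, with any law, and let $v$ be a uniform element of $T$. Then $k\,H(v\mid T-v)-H(T)\le\log K_{n,k}$.
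\end{lemma}

\section{A Converse to Schur's Formula for Permanents}\label{sec:converse}
\subsection{Schur Complements and Column Exchanges}
Fix $A\in\RR^{n\times n}_{\ge0}$ with $\per(A)>0$, and let $S$ be the set of $k$ rows outside the pivot. A pivot is then described by the set $T$ of $k$ columns outside it. Put
\[
\nu(T)=\per(A(-S,-T)),\qquad\mathcal T=\{T:|T|=k,\ \nu(T)>0\}.
\]
The Laplace expansion $\per(A)=\sum_T\nu(T)\per(A(S,T))$ shows that $\mathcal T$ is non-empty. For $T\in\mathcal T$, let $\Sigma_T$ be the complement of the pivot $A(-S,-T)$, with rows indexed by $S$ and columns by $T$. The right side of~\eqref{eq:schur} is
\[
\Phi(T)=\nu(T)\per(\Sigma_T).
\]

\begin{observation}[Exchange Formula]\label{obs:exchange}
For $u\in S$ and a set $R$ of $k-1$ columns, let
\[
V(u,R)=\sum_{w\notin R}a_{u,w}\,\nu(R+w).
\]
Then $(\Sigma_T)_{u,v}=V(u,T-v)/\nu(T)$ for all $T\in\mathcal T$, $u\in S$ and $v\in T$.
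\end{observation}
\begin{proof}
Border the pivot by row $u$ and column $v$. Expanding the resulting permanent along both row $u$ and column $v$ gives $\nu(T)(\Sigma_T)_{u,v}$, as in~\cite[Observation 3.4]{LP25}. Expanding along row $u$ alone gives $V(u,T-v)$.
\end{proof}

We will compare $\Phi$ with the capacity of the following polynomial in the variables $(\lambda_u)_{u\in S}$:
\begin{equation}\label{eq:g}
g(\lambda)=\sum_{T\in\mathcal T}\nu(T)\prod_{v\in T}x_v,\qquad\text{where}\quad x_v=\sum_{u\in S}\lambda_ua_{u,v}.
\end{equation}
It arises from $\prod_{v=1}^n\sum_{u=1}^n\lambda_ua_{u,v}$ by differentiating at zero in each $\lambda_u$ with $u\notin S$. Its coefficient of $\prod_{u\in S}\lambda_u$ is $\per(A)>0$. By Theorem~\ref{thm:gurvits}, $g$ is H-stable and
\begin{equation}\label{eq:capg}
\cpc(g)\le\frac{k^k}{k!}\per(A).
\end{equation}

\converse*

\noindent\textbf{Proof strategy.} We construct a random $T\in\mathcal T$ and write $\EE\log\Phi(T)$ exactly, as a sum of entropies and expected log-weights. The same random variables give a lower bound on $\log\cpc(g)$ with the same log-weights. It then remains to compare the entropies. Lemma~\ref{lem:permutation} handles the entropy of the permutation in $\per(\Sigma_T)$, and Lemma~\ref{lem:stationary} handles the entropy of the exchanged column.

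\subsection{An Entropy Inequality for Permutations}
\begin{lemma}\label{lem:permutation}
Let $\pi$ be a random bijection between two fixed $k$-element sets, and let $Q_v$ be the law of $\pi(v)$. Define $h_1,\dots,h_k$ from these laws as in Lemma~\ref{lem:popoviciu}. Then
\[
H(\pi)-\sum_{s=1}^kh_s\le\log\frac{k!}{k^k}.
\]
\end{lemma}
\begin{proof}
Both sides vanish if $k=1$, so let $k\ge2$. We first recall the entropy form of Theorem~\ref{thm:cll}. The matrix with entries $\sqrt{Q_v(u)}$ has rows of unit length. So~\eqref{eq:gibbs} and Theorem~\ref{thm:cll} give
\[
H(\pi)-\frac k2h_1\le\log\per\big[\sqrt{Q_v(u)}\,\big]\le\log k!-\frac k2\log k .
\]
Since $\pi$ is a bijection, the laws $Q_v$ average to the uniform law. Also $\sum_{s=1}^k\frac{k-s}{k-1}=\frac k2$. Hence Lemma~\ref{lem:popoviciu} gives
\[
k\log k-\sum_{s=1}^kh_s\le\frac k2(\log k-h_1)\le\log k!-H(\pi).\qedhere
\]
\end{proof}

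\subsection{The Pivot Walk}
By~\eqref{eq:schur}, $\per(\Sigma_T)>0$ for every $T\in\mathcal T$. We define a Markov chain on $\mathcal T$ in which a step from $T$ goes as follows.
\begin{enumerate}
\item Choose a bijection $\pi:T\to S$ with probability proportional to $\prod_{v\in T}V(\pi(v),T-v)$.
\item Independently, choose a uniform ordering $v_1,\dots,v_k$ of $T$. Put $T_j=\{v_1,\dots,v_j\}$ for $0\le j\le k$, and put $u=\pi(v_k)$.
\item Choose a column $w\notin T_{k-1}$ with probability $a_{u,w}\,\nu(T_{k-1}+w)/V(u,T_{k-1})$.
\item Move to $T'=T_{k-1}+w$.
\end{enumerate}
The choice of $\pi$ ensures that $V(u,T_{k-1})>0$. The choice of $w$ ensures that $a_{u,w}>0$ and $T'\in\mathcal T$. The row $u$ is uniform on $S$, because $v_k$ is uniform on $T$ and independent of $\pi$ given $T$.

The chain resembles the down-up walk on the bases of a matroid~\cite{ALOV19}, but its up-step depends on the row $u$. Being finite, it has a stationary distribution, and we need only its existence. From here to the end of the proof of Theorem~\ref{thm:converse}, $T$ is drawn from a stationary distribution and one step is taken. Thus $T$ and $T'$ have the same law.

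\begin{lemma}[Stationarity Lemma]\label{lem:stationary}
For $0\le j\le k-1$, the sets $T_j+w$ and $T_{j+1}$ have the same law. In particular, $w$ has the law of a uniform element of $T$. Moreover,
\[
\sum_{j=0}^{k-1}H(w\mid T_j)\le H(T)+\log k!.
\]
\end{lemma}
\begin{proof}
Fix a set $U$ of $j+1$ columns. Given $T_{k-1}$, $v_k$ and $w$, the set $T_j$ is a uniform $j$-element subset of $T_{k-1}$. Neither $w$ nor $v_k$ lies in $T_{k-1}$. Therefore
\begin{align*}
\Pr[U\subseteq T']&=\Pr[U\subseteq T_{k-1}]+\binom{k-1}j\Pr[T_j+w=U],\\
\Pr[U\subseteq T]&=\Pr[U\subseteq T_{k-1}]+\binom{k-1}j\Pr[T_j+v_k=U].
\end{align*}
The left sides agree by stationarity. So $T_j+w$ has the law of $T_j+v_k$, which is the law of $T_{j+1}$. The statement about $w$ is the case $j=0$.

The pair $(T_j,w)$ is determined by the set $T_j+w$ and a choice of one of its $j+1$ elements. Hence
\[
H(w\mid T_j)=H(T_j,w)-H(T_j)\le H(T_{j+1})+\log(j+1)-H(T_j).
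\]
Summing over $j$ completes the proof, since $T_0=\emptyset$ and $T_k=T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\textbf{The Schur bound as an entropy.} By Observation~\ref{obs:exchange},
\[
\Phi(T)=\nu(T)^{1-k}\sum_{\pi}\prod_{v\in T}V(\pi(v),T-v).
\]
Apply the equality case of~\eqref{eq:gibbs} to step 1 given $T$, and to step 3 given $(u,T_{k-1})$. This yields
\begin{align*}
\EE\log\Phi(T)&=(1-k)\,\EE\log\nu(T)+H(\pi\mid T)+k\,\EE\log V(u,T_{k-1}),\\
\EE\log V(u,T_{k-1})&=\EE\log a_{u,w}+\EE\log\nu(T')+H(w\mid u,T_{k-1}).
\end{align*}
Put $L=\EE\log\nu(T)+k\,\EE\log a_{u,w}$, which is finite. Since $T'$ has the law of $T$,
\begin{equation}\label{eq:phi}
\EE\log\Phi(T)=L+H(\pi\mid T)+k\,H(w\mid u,T_{k-1}).
\end{equation}

\textbf{A lower bound on the capacity.} Fix $\lambda>0$, and define $x$ by~\eqref{eq:g}. Since $a_{u,w}>0$, we have $x_w>0$. By Lemma~\ref{lem:stationary}, $w$ has the law of a uniform element of $T$. So almost surely $x_v>0$ for all $v\in T$, and~\eqref{eq:gibbs} gives
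\[
\log g(\lambda)\ge H(T)+\EE\log\nu(T)+k\,\EE\log x_w .
\]
Now apply~\eqref{eq:gibbs} to the sum defining $x_w$, using the law of $u$ given $w$:
\[
\EE\log x_w\ge H(u\mid w)+\EE\log a_{u,w}+\EE\log\lambda_u .
\]
As $u$ is uniform on $S$, we have $k\,\EE\log\lambda_u=\log\prod_{i\in S}\lambda_i$. Taking the infimum over $\lambda$, we obtain
\begin{equation}\label{eq:lower}
\log\cpc(g)\ge L+H(T)+k\,H(u\mid w).
\end{equation}

\textbf{Comparing the entropies.} Let $0\le j\le k-1$. Given $(u,T_{k-1})$, the column $w$ is independent of $T_j$. We use this, the chain rule, and the fact that conditioning does not increase entropy:
\begin{align*}
H(w\mid u,T_{k-1})&=H(w\mid u,T_{k-1},T_j)\le H(w\mid u,T_j)\\
&=H(w\mid T_j)+H(u\mid w,T_j)-H(u\mid T_j)\\
&\le H(w\mid T_j)+H(u\mid w)-H(u\mid T_j,T).
\end{align*}
Summing over $j$ and using Lemma~\ref{lem:stationary} gives
\begin{equation}\label{eq:compare}
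k\,H(w\mid u,T_{k-1})\le H(T)+\log k!+k\,H(u\mid w)-\sum_{j=0}^{k-1}H(u\mid T_j,T).
\end{equation}

Condition on $T$, and let $Q_v$ be the conditional law of $\pi(v)$. The set $T\setminus T_j$ is a uniform $(k-j)$-element subset of $T$. Given $T_j$ as well, $v_k$ is uniform on this set and independent of $\pi$. So the conditional law of $u$ is the average of $Q_v$ over $v\in T\setminus T_j$. Applying Lemma~\ref{lem:permutation} for each value of $T$ and averaging, we get
\begin{equation}\label{eq:perm}
H(\pi\mid T)-\sum_{j=0}^{k-1}H(u\mid T_j,T)\le\log\frac{k!}{k^k}.
\end{equation}

Substitute~\eqref{eq:compare} into~\eqref{eq:phi}, and then use~\eqref{eq:lower}, \eqref{eq:perm} and~\eqref{eq:capg}:
\[
\EE\log\Phi(T)\le\log\cpc(g)+\log k!+\log\frac{k!}{k^k}\le\log\big(k!\per(A)\big).
\]
Hence some $T\in\mathcal T$ has $\Phi(T)\le k!\per(A)$.

\textbf{Optimality.} Let $A=J_n$ and $d=n-k$. Every pivot is $J_d$, and Observation~\ref{obs:exchange} gives $A/B=(d+1)J_k$. So every pivot loses the factor
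\begin{equation}\label{eq:ones}
\frac{d!\,(d+1)^k\,k!}{n!}=K_{n,k}=k!\prod_{j=1}^k\frac{d+1}{d+j}.
\end{equation}
This tends to $k!$ as $n\to\infty$.
\end{proof}

\subsection{The Capacity of the Complement}
For the capacity, an explicit distribution on pivots is enough.

\capacitybound*
\begin{proof}
Fix $\lambda>0$, and define $x$ by~\eqref{eq:g}. Draw $T$ with probability $\mu(T)=\nu(T)\prod_{v\in T}x_v/g(\lambda)$, and delete a uniform element of it. Given that $T-v$ remains, the probability that the deleted element is $v$ equals
\[
\mu(v\mid T-v)=\frac{x_v\,\nu(T)}{\sum_{w\notin T-v}x_w\,\nu(T-v+w)}.
\]
For $T$ in the support of $\mu$, Observation~\ref{obs:exchange} gives $\sum_u\lambda_u(\Sigma_T)_{u,v}=x_v/\mu(v\mid T-v)$. Using $\lambda$ as a test vector in the definition of capacity,
\[
\nu(T)\cpc(\Sigma_T)\le\frac{g(\lambda)}{\prod_u\lambda_u}\cdot\frac{\mu(T)}{\prod_{v\in T}\mu(v\mid T-v)}.
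\]
The expected logarithm of the last fraction is $k\,H(v\mid T-v)-H(T)$. By Lemma~\ref{lem:slice}, this fraction is at most $K_{n,k}$ for some $T$ in the support. Since $\lambda$ was arbitrary,
\[
\min_{T\in\mathcal T}\nu(T)\cpc(\Sigma_T)\le K_{n,k}\cpc(g),
\]
and~\eqref{eq:capg} gives the bound. Equality for $J_n$ follows from~\eqref{eq:ones} and $\cpc(J_k)=k^k$.
\end{proof}

\section{Upper Bounds for the Permanental Inverse}\label{sec:inverse}
\inversebound*
\begin{proof}
By continuity, we may assume that $A$ has positive entries. Let $r_1,\dots,r_n$ be its rows, and put $C=AA^*$. By row expansion, $c_{i,j}\per(A)$ is the permanent of $A$ with row $j$ replaced by $r_i$. In particular, $c_{i,i}=1$.

\textbf{A cubic inequality.} We claim that for all $i,j,\ell\in[n]$,
\begin{equation}\label{eq:cubic}
c_{\ell,i}^2\,c_{i,j}+c_{\ell,j}^2\,c_{j,i}\le2\,c_{\ell,i}\,c_{\ell,j}.
\end{equation}
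This is an equality if $i=j$. For $i\ne j$, let $\langle y,z\rangle$ be the permanent of $A$ with rows $i$ and $j$ replaced by $y$ and $z$, divided by $\per(A)$. This symmetric bilinear form satisfies
\[
\langle r_i,r_j\rangle=1,\quad\langle r_i,r_i\rangle=c_{i,j},\quad\langle r_j,r_j\rangle=c_{j,i},\quad\langle r_\ell,r_i\rangle=c_{\ell,j},\quad\langle r_\ell,r_j\rangle=c_{\ell,i}.
\]
The vector $z=c_{\ell,i}r_i-c_{\ell,j}r_j$ has $\langle r_\ell,z\rangle=0$, while $\langle r_\ell,r_\ell\rangle>0$. So Theorem~\ref{thm:af} gives $\langle z,z\rangle\le0$, which is~\eqref{eq:cubic}.

\textbf{Scaling.} Fix a $k$-element set $S$, and let $\rho$ be the spectral radius of $C(S,S)$. Replacing $A$ by $DA$, for a positive diagonal matrix $D$, replaces $C$ by $DCD^{-1}$. This changes neither $\rho$ nor $\per(C(S,S))$. Let the entries of $D$ on $S$ be the reciprocals of the entries of a Perron vector of $C(S,S)$. After this scaling, every row of $C(S,S)$ sums to $\rho$.

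Fix $\ell\in S$, and sum~\eqref{eq:cubic} for the scaled matrix over all $i,j\in S$. We obtain $2\rho\sum_{i\in S}c_{\ell,i}^2\le2\rho^2$. Thus every row of $C(S,S)$ has squared length at most $\rho$. By Cauchy--Schwarz, $\rho^2\le k\rho$, so $\rho\le k$. Theorem~\ref{thm:cll} now gives
\[
\per(C(S,S))\le k!\,(\rho/k)^{k/2}\le k!.
\]
For $A=J_n$ we have $A^*=J_n/n$ and $AA^*=J_n$, so both bounds are attained.
\end{proof}

Theorem 3.3 of~\cite{LP25} states that $\per(A(-S,-T))/\per(A)\le\per(A^*(T,S))$ whenever $|S|=|T|$. We can now bound its average loss.

\begin{corollary}\label{cor:minors}
Let $A\in\RR^{n\times n}_{\ge0}$ have $\per(A)>0$, and let $S$ be a set of $k$ rows. Draw a permutation $\sigma$ with probability proportional to $\prod_ia_{i,\sigma(i)}$, and put $T=\sigma(S)$. Then
\[
\EE\left[\frac{\per(A)\,\per(A^*(T,S))}{\per(A(-S,-T))}\right]\le k!.
\]
For each $k$, no smaller constant works for all $n$.
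\end{corollary}
\begin{proof}
A set $T$ has probability $\per(A(S,T))\per(A(-S,-T))/\per(A)$. So the expectation is at most $\sum_T\per(A(S,T))\per(A^*(T,S))$. In the expansion of $\per((AA^*)(S,S))$, this sum collects the terms whose $k$ intermediate indices are distinct. The other terms are non-negative, so Theorem~\ref{thm:inverse} bounds the sum by $k!$. For $A=J_n$, the ratio always equals $k!\prod_{j=0}^{k-1}(1-j/n)$, which tends to $k!$.
\end{proof}

\section{The Permanent Process with Pivoting}\label{sec:process}
By Sinkhorn's theorem~\cite{Sin64}, a positive square matrix can be written as $M=D_1PD_2$, with $D_1,D_2$ positive diagonal and $P$ doubly stochastic. We call $P$ the doubly stochastic scaling of $M$. Capacity is homogeneous of degree one in each row and column, and $\cpc(P)=1$ by the AM--GM inequality. Hence $\cpc(M)=\det(D_1D_2)$.

\processbound*
\begin{proof}
The lower bound follows by iterating~\eqref{eq:schur}. For the upper bound we track the capacity. All matrices in the process are positive.

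Let the current matrix $M=D_1PD_2$ have order $m\ge2$. Let $b$ be the pivot, at position $(i,j)$, and put $a=p_{i,j}\in[1/m,1]$. The complement $M/b$ is $P/a$ scaled by the remaining entries of $D_1$ and $D_2$. Therefore
\[
b\cpc(M/b)=a\cpc(P/a)\cdot\cpc(M).
\]
Column $v\ne j$ of $P/a$ has sum $1-p_{i,v}+p_{i,v}(1-a)/a$. These $m-1$ sums add up to $m-4+1/a+2a$. Capacity is at most the product of the column sums, so AM--GM gives
\[
a\cpc(P/a)\le\phi_m(a):=a\left(\frac{m-4+1/a+2a}{m-1}\right)^{m-1}.
\]
At the endpoints, $\phi_m(1)=1$ and $\phi_m(1/m)=c_m:=2^{m-1}(m-1)^{m-1}/m^m$. We bound $\phi_m$ on $[1/m,1]$ in three cases.
\begin{itemize}
\item For $m=2$, we have $\phi_2(a)=1-2a(1-a)\le1$.
\item For $m=3$, we have $\phi_3(a)=(1-a+2a^2)^2/(4a)\le1$. Indeed, the convex function $1-a+2a^2-2\sqrt a$ is non-positive at $a=1/3$ and at $a=1$.
\item For $m\ge4$, $\log\phi_m$ is a convex function of $\log a$, so $\phi_m\le\max(1,c_m)$. Here $c_4=27/32$, while $c_m\ge2^{m-1}/(em)>1$ for $m\ge5$.
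\end{itemize}
The last pivot equals the capacity of the final $1\times1$ matrix. Multiplying over all steps,
\[
\Pi\le\cpc(A)\prod_{m=5}^nc_m=4\cdot\frac{2^{\binom n2}}{n^n}\cdot\cpc(A).
\]
The van der Waerden bound $\cpc(A)\le\frac{n^n}{n!}\per(A)$ completes the proof.
\end{proof}

\subsection{Discussion and Open Questions}
Theorem~\ref{thm:converse} determines the worst-case loss of~\eqref{eq:schur} at the best pivot as a function of $k$. For a fixed $n$, our results place this loss between $K_{n,k}$ and $\min\{k!,\,K_{n,k}\,k^k/k!\}$. Is it exactly $K_{n,k}$? A positive answer for $k=n-1$ and all $n$ would give a pivoting rule that removes the factor $4$ from Theorem~\ref{thm:process}.

Our proof of Theorem~\ref{thm:converse} shows only that a good pivot exists, and each step of the pivot walk involves permanents. Can such a pivot be found in deterministic polynomial time?

The case $k=n$ of Corollary~\ref{cor:minors} gives $\per(A)\per(A^*)\le n!$. If $A$ is the identity plus the permutation matrix of an $n$-cycle, then $A^*=J_n/2$ and this product equals $n!/2^{n-1}$. We do not know whether that is the maximum over non-negative matrices.

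\appendix
\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:popoviciu}]
Let $U$ be a uniform $s$-element subset of $[k]$. We first show that any reals $z_1,\dots,z_k$ with $\sum_vz_v\le0$ satisfy
\begin{equation}\label{eq:hinge}
\EE\Big(\frac1s\sum_{v\in U}z_v\Big)_+\le\frac{k-s}{k-1}\cdot\frac1k\sum_{v=1}^k(z_v)_+ .
\end{equation}
Put $\alpha=\sum_v(z_v)_+$ and $\beta=\sum_v(-z_v)_+\ge\alpha$. We may assume that $\alpha>0$. Let $f_{v,w}=(z_v)_+(-z_w)_+/\beta$. Then $f_{v,v}=0$, $\sum_wf_{v,w}=(z_v)_+$ and $\sum_vf_{v,w}\le(-z_w)_+$. It follows that
\[
\sum_{v\in U}z_v\le\sum_{v\in U}\sum_{w\in[k]}f_{v,w}-\sum_{v\in U}\sum_{w\in U}f_{v,w}=\sum_{v\in U}\sum_{w\notin U}f_{v,w}.
\]
The right side is non-negative and has expectation $\frac{s(k-s)}{k(k-1)}\alpha$. This proves~\eqref{eq:hinge}.

For $t\ge0$, direct integration gives
\[
\varphi(t):=t\log(kt)-t+\frac1k=\int_0^{1/k}(c-t)_+\frac{dc}c+\int_{1/k}^\infty(t-c)_+\frac{dc}c .
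\]
Fix a point $u$, and recall that $\sum_vQ_v(u)=1$. Apply~\eqref{eq:hinge} to $z_v=c-Q_v(u)$ for $c\le1/k$, and to $z_v=Q_v(u)-c$ for $c\ge1/k$. Integrating against $dc/c$ yields
\[
\EE\,\varphi\Big(\frac1s\sum_{v\in U}Q_v(u)\Big)\le\frac{k-s}{k-1}\cdot\frac1k\sum_{v=1}^k\varphi(Q_v(u)).
\]
Every distribution $Q$ on $k$ points satisfies $\sum_u\varphi(Q(u))=\log k-H(Q)$. Summing over $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
Let $v_1,\dots,v_k$ be a uniform ordering of $T$, and put $e_j=H(v_{j+1}\mid v_1,\dots,v_j)$. Then
\[
\sum_{j=0}^{k-1}e_j=H(T)+\log k!\qquad\text{and}\qquad e_{k-1}=H(v\mid T-v).
\]
Let $j\le k-2$, and condition on $v_1,\dots,v_j$. The elements $v_{j+1}$ and $v_{j+2}$ are distinct and have a common law $q$ on the remaining $n-j$ points. Apply~\eqref{eq:gibbs} to the weights $q(y)q(z)$ on pairs $y\ne z$. Under this conditioning,
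\[
H(v_{j+1},v_{j+2})-2H(q)\le\log\big(1-\|q\|_2^2\big)\le\log\frac{n-j-1}{n-j}.
\]
Averaging over $v_1,\dots,v_j$ gives $e_{j+1}-e_j\le\log\frac{n-j-1}{n-j}$. By telescoping, $e_{k-1}-e_j\le\log\frac{n-k+1}{n-j}$ for $0\le j\le k-1$. Summing over $j$, we conclude that
\[
k\,e_{k-1}-H(T)\le\log\frac{k!\,(n-k+1)^k\,(n-k)!}{n!}=\log K_{n,k}.\qedhere
\]
\end{proof}

\end{document}
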